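\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\td}{\operatorname{td}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{Identities and Poses from Anonymous Bearings:\\
A Connectivity Certificate for Generic Teams in $SE(d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the localization of a robot team from one snapshot of
\emph{anonymous} bearings. Each robot reports, in its body frame, the
directions of the objects it detects. It does not know which of them are
robots or which robot is which, and it has no compass or odometry. An
\emph{explanation} of the data consists of poses for some robots and a
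directed graph that matches some of the bearings to these robots. For exact
measurements and generic true positions in any dimension $d\ge2$, we prove
that an explanation is correct whenever its underlying undirected graph is
$k$-connected and all its out-degrees are at least $k$, where
$k=22(d+1)(2d+1)$. Correct means that every match is the true one and that the
poses are right up to a common translation, rotation and scale. The true
sensing graph is arbitrary, and the explanation need not be generic. The same
conclusion holds for complete graphs on at least six robots in the plane or
eight in space, and for explanations that pass a rank test. With known
identities, the graph condition with $k>2(d+2)(2d+1)$ gives generic global
rigidity in $SE(d)$. An example shows that no connectivity suffices if the
explanation may introduce passive landmarks.
\end{abstract}

\section{Introduction}

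Robots that operate without external positioning must build a common reference
frame from what they see of each other. A camera supplies the direction of a
neighbor in the body frame of the observer. The neighbor often does not see
the observer, so the measurements form a directed graph. Zelazo, Franchi and
Robuffo Giordano \cite{ZFR} developed rigidity theory in $SE(2)$ for this
situation. Their rank condition guarantees that the bearings determine the
poses locally, up to a similarity, with no information on the motion of the
robots.

Two difficulties remain. The first is that local uniqueness does not exclude a
distant second solution. The second is that the theory takes the sensing graph
as given, so each robot must know whom it sees. Identical robots without
markers do not know this, and some of their detections are not robots at all.
As noted in \cite{ZFR}, the earlier methods for such anonymous bearings
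\cite{Ste,Cog} resolve identities with egomotion sensors. This leaves the
question of whether identities and egomotion can both be given up.

We show that they can, if the positions are generic and the measurements are
redundant enough. The true sensing graph is unknown, so the team could not
check a hypothesis about it. Our hypotheses concern only the solution that the
team has found.

\subsection*{Related Work and Contribution}

Mutual localization from anonymous relative positions is studied in
\cite{FOS}. For anonymous bearings, the filters of \cite{Ste,Cog} and the
certifiably optimal relaxation of \cite{Wang} combine measurements taken along
trajectories with egomotion data. With known identities, bearing rigidity has
been extended to $SE(3)$ \cite{MCZ} and related to angle rigidity \cite{Pre}.
The planar combinatorics of angle rigidity is studied in \cite{Dew}. Many
measurements alone do not ensure global uniqueness: three planar cameras can
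have two solutions however many points they observe \cite{AO}.

The closest results concern distances. Gortler, Theran and Thurston \cite{GTT}
showed that a generic globally rigid framework in dimension $d\ge2$ is
determined by its unlabeled edge lengths. There the number of points is known
and every length must be used. Gkioulekas et al.\ \cite{GGTZ} allow a
reconstruction to use only part of the data, as we do, but require it to be
built by trilateration. Vill\'anyi \cite{Vil} proved that $d(d+1)$-connected
graphs are generically globally rigid with labeled distances, which settled a
conjecture of Lov\'asz and Yemini \cite{LY}. Garamv\"olgyi \cite{Gar} showed
that highly connected graphs are determined by their rigidity matroids.

Our main result, Theorem~\ref{thm:main}, states that for generic true
positions, every exact explanation with sufficiently large connectivity and
out-degrees is correct. The threshold is quadratic in $d$. It does not depend
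on the number of robots, missed detections or false detections. The graph need
not contain a triangle or a pair of robots that see each other. We know of no
earlier guarantee of this kind for anonymous bearings.
Theorems~\ref{thm:rank} and~\ref{thm:complete} give certificates that apply to
small teams.

The main obstacle is that a false explanation need not be generic, so generic
rank arguments do not apply to it. We instead count the independent parameters
of the true and the proposed positions together. The count uses a random
ordering of the vertices, an idea taken from \cite{Vil}. The rank test follows
Tanigawa's idea \cite{Tan} of deriving global rigidity from rigidity after the
deletion of a vertex.

Section~\ref{sec:review} recalls bearing rigidity with known identities.
Section~\ref{sec:main} introduces explanations and proves the main theorem.
Section~\ref{sec:est} treats small teams, noise and faulty robots.
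Section~\ref{sec:ex} gives the example with landmarks, and
Section~\ref{sec:con} lists what remains open.

\subsection*{Preliminaries and Notations}

Throughout, $d\ge2$. For $b\ne0$ we write $a\parallel b$ if $a$ is a real
multiple of $b$, that is, if $a\wedge b=0$. A \emph{similarity} is a map
$\xi\mapsto sO\xi+a$ with $s>0$ and $O\in SO(d)$. Directed graphs have no
loops or repeated edges, but may have opposite edges. For an edge $(v,y)$ we
call $v$ its \emph{observer} and $y$ its \emph{target}. An undirected graph is
\emph{$k$-connected} if it has more than $k$ vertices and stays connected
after the deletion of any set of fewer than $k$ vertices.

A family of points is \emph{generic} if its coordinates are algebraically
independent over $\rats$. Points drawn from a joint density are generic with
probability one. Let $F\subseteq K\subset\reals$ be finitely generated fields
and let $a$ be a tuple in $K$. We write $\td(a\,|\,F)$ for the transcendence
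degree of $F(a)$ over $F$. A vector, matrix or affine map is \emph{known over
$F$} if its entries are algebraic over $F$.

A \emph{derivation} is an additive map $\partial:K\to\reals$ that obeys the
product rule. We use the following standard fact \cite[Ch.~VIII, \S5]{Lang}.
As $\partial$ ranges over the derivations that vanish on $F$, the tuples
$\partial a$ form a real vector space of dimension $\td(a\,|\,F)$. In
particular, these derivations annihilate everything known over $F$.

\section{Bearing Rigidity Theory}\label{sec:review}

We state the notions of \cite{ZFR} in dimension $d$; see also \cite{MCZ}.

\begin{definition}[$SE(d)$ Framework]
A \emph{framework} $(\mc H,q,Q)$ consists of a directed graph
$\mc H=(\mc U,\mc E)$, distinct positions $q_v\in\reals^d$ and attitudes
$Q_v\in SO(d)$ for $v\in\mc U$. The \emph{bearing} of the edge $(v,y)$ is
$Q_v^T(q_y-q_v)/\|q_y-q_v\|$.
\end{definition}

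A similarity $\phi(\xi)=sO\xi+a$ acts on poses by
$(q_v,Q_v)\mapsto(\phi(q_v),OQ_v)$. This action preserves all bearings.

\begin{definition}[Global Rigidity]
A framework is \emph{globally rigid} if every framework with the same graph
and the same bearings is its image under a similarity.
\end{definition}

An \emph{infinitesimal motion} assigns to each vertex a velocity $h_v$ and a
skew-symmetric matrix $A_v$ such that
\begin{equation}\label{eq:motion}
h_y-h_v-A_v(q_y-q_v)\ \parallel\ q_y-q_v
\end{equation}
for all $(v,y)\in\mc E$. It is \emph{trivial} if $A_v=A$ and
$h_v=(A+\lambda I)q_v+a$ for all $v$, with fixed $A$, $\lambda$ and $a$. The
framework is \emph{infinitesimally rigid} if all its infinitesimal motions are
trivial. In the plane, the coefficient matrix of \eqref{eq:motion} is, up to
row scaling, the directed bearing rigidity matrix of \cite{ZFR}, and
infinitesimal rigidity means that its rank is $3|\mc U|-4$.

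\section{Anonymous Rigidity in $SE(d)$}\label{sec:main}

We now remove the assumption that the graph is given.

\begin{definition}[World and Scans]
A \emph{world} is a finite set $\mc V$ of objects with generic positions
$p_x\in\reals^d$. Some objects are \emph{robots}. A robot $v$ has an arbitrary
attitude $R_v\in SO(d)$ and detects an arbitrary subset of $\mc V-\{v\}$. Its
\emph{scan} is the unlabeled set of vectors $R_v^T(p_x-p_v)/\|p_x-p_v\|$ for
the objects $x$ that it detects.
\end{definition}

A false detection is modeled as an object that only one robot detects. Objects
that are not robots may also be detected by many robots. No three objects are
collinear, so each element of a scan comes from exactly one object.

\begin{definition}[Explanation]
An \emph{explanation} is a framework $(\mc H,q,Q)$ on a set $\mc U$ of robots
such that, for every $v\in\mc U$, the bearings of the edges leaving $v$ are
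distinct elements of the scan of $v$.
\end{definition}

For an edge $e=(v,y)$ of an explanation, let $x(e)\in\mc V-\{v\}$ be the
object that really produced its bearing. With $O_v=Q_vR_v^T$ we have
\begin{equation}\label{eq:edge}
q_y-q_v=s_e\,O_v\,(p_{x(e)}-p_v)
\end{equation}
for some $s_e>0$, the \emph{ratio} of $e$. Different edges leaving $v$ have
different objects $x(e)$. The explanation is \emph{correct} if $x(e)$ is the
target of $e$ for every edge, and one similarity maps $(p_v,R_v)$ to
$(q_v,Q_v)$ for all $v\in\mc U$.

Global rigidity of an explanation does not make it correct. Let three planar
robots see each other. Reflect their triangle, and let each robot exchange the
identities of its two neighbors. At each robot, the reflection composed with
the reflection in the angle bisector is a rotation $O_v$ that satisfies
\eqref{eq:edge}. The result is a globally rigid explanation in which every
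identity is wrong.

\begin{definition}[Braced Graph]
A directed graph is \emph{$k$-braced} if its underlying undirected graph is
$k$-connected and every vertex has out-degree at least $k$.
\end{definition}

Every strongly $k$-connected graph is $k$-braced. A $k$-braced graph need not
be strongly connected.

\begin{thm}\label{thm:main}
Let $(\mc H,q,Q)$ be an explanation of the scans of a world with generic
positions, and let $\mc H$ be $k$-braced. The explanation is correct in each
of the following cases:
\begin{enumerate}
\item[(A)] $k\ge22(d+1)(2d+1)$;
\item[(B)] $k>2(d+2)(2d+1)$, and $x(e)$ is the target of $e$ for every edge.
\end{enumerate}
\end{thm}

The proof needs four propositions. The first describes what the bearings of a
single observer determine.

\begin{prop}\label{prop:one}
Let $X_1,\dots,X_m\in\reals^d$ be generic.
\begin{enumerate}
\item[(a)] Let $m\ge d+1$. If $A$ is skew-symmetric and
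$u+AX_j\parallel X_j$ for all $j$, then $u=0$ and $A=0$.
\item[(b)] Let $m\ge2d+1$. Let $L$ be a matrix, let $h\mapsto A(h)$ be a
linear map into the skew-symmetric matrices, and let $\sigma_j\in\reals$. If
\[
Lh+\sigma_jh+A(h)X_j\ \parallel\ X_j
\]
for all $j$ and all $h\in\reals^d$, then the $\sigma_j$ are equal.
\item[(c)] Let $d\ge3$ and $m\ge2d-1$. If $A$ is skew-symmetric, all
$\sigma_j\ne0$, and $\sigma_jh+AX_j\parallel X_j$ for all $j$, then $h=0$ and
$A=0$.
\end{enumerate}
\end{prop}

\begin{proof}
The conditions in (a) and (b) are homogeneous linear systems in the unknowns
$(u,A)$ and $(L,A,\sigma)$. Their coefficients are integer polynomials in the
$X_j$. The nullity at generic points is therefore at most the nullity at any
special choice of points.

(a) It suffices to treat $m=d+1$. Take the unit vertices of a regular simplex,
so that $\sum_jX_j=0$ and $\sum_jX_jX_j^T=\frac{d+1}{d}I$. Since
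$X_j^TAX_j=0$, the condition reads $u+AX_j=(X_j^Tu)X_j$. Summing over $j$
gives $(d+1)u=\frac{d+1}{d}u$, so $u=0$. Then $AX_j=0$ for all $j$, so $A=0$.

(b) It suffices to treat $m=2d+1$. Take the points $\pm\mathbf e_i$, where
$\mathbf e_i$ are the coordinate vectors, with unknowns $\sigma_i^\pm$, and
the all-ones vector $\mathbf 1$ with unknown $\sigma_0$. Write
$\sigma_i^\pm=\beta_i\pm\alpha_i$. For $l\ne i$, the $l$-th coordinates of the
conditions at $\pm\mathbf e_i$ give
\[
(Lh)_l=-\beta_ih_l,\qquad A(h)_{li}=-\alpha_ih_l .
\]
Skew-symmetry gives $\alpha_ih_l+\alpha_lh_i=0$ for all $h$. Hence all
$\alpha_i$ vanish and $A=0$. The matrix $L+\sigma_0I$ is diagonal, and by the
last condition its columns are multiples of $\mathbf 1$. So $L=-\sigma_0I$,
and $\beta_i=\sigma_0$ for all $i$. The nullity is thus one. The solutions
with $\sigma_j=\sigma_0$, $L=-\sigma_0I$ and $A=0$ exist for all points, so
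they are the only solutions at generic points.

(c) Suppose $h\ne0$. After rescaling the $\sigma_j$ we may assume $\|h\|=1$.
Let $F$ be the field of real numbers algebraic over $\rats(h)$. Its
transcendence degree is at most $d-1$. Adjoin $X_1,\dots,X_m$ to $F$ in turn.
The total increase in transcendence degree is at least $md-(d-1)$, so at most
$d-1$ steps contribute less than $d$. Hence at least $d$ of the $X_j$ are
jointly generic over $F$.

Choose orthonormal coordinates over $F$ in which $h=\mathbf e_d$, and write
\[
X_j=\begin{bmatrix}Y_j\\ \tau_j\end{bmatrix},\qquad
A=\begin{bmatrix}B&a\\-a^T&0\end{bmatrix}.
\]
For the $d$ selected points, the first $d-1$ coordinates of the condition give
$a+B(Y_j/\tau_j)\parallel Y_j/\tau_j$. The points $Y_j/\tau_j$ are generic in
$\reals^{d-1}$, so (a) gives $A=0$. Then $h\parallel X_j$ for all $j$, which
is impossible. Thus $h=0$, and (a) gives $A=0$.
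\end{proof}

From now on fix an explanation. Let $K$ be the field generated by the entries
of all $p_x$, $q_v$, $O_v$ and $s_e$, and let $F$ denote a subfield of $K$.
The next proposition shows that unequal ratios at a robot force an algebraic
relation. It assumes nothing about the position of the points $q_y$.

\begin{prop}\label{prop:mixed}
Let $e_j=(v,y_j)$, $1\le j\le m$, be $m\ge2d+1$ edges whose ratios are not all
equal. Suppose that all $q_{y_j}$ and $p_{x(e_j)}$ are known over $F$. Then
$\td(p_v,q_v\,|\,F)\le d-1$. If $p_v$ is also known over $F$, then
$\td(p_v,q_v\,|\,F)\le1$.
\end{prop}

\begin{proof}
The vectors $X_j=p_{x(e_j)}-p_v$ are generic. For a derivation $\partial$ that
vanishes on $F$, put $u=\partial p_v$, $h=O_v^T\partial q_v$ and
$A=O_v^T\partial O_v$. The matrix $A$ is skew-symmetric. Applying $\partial$
to \eqref{eq:edge} and multiplying by $O_v^T/s_{e_j}$ gives
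\begin{equation}\label{eq:local}
h/s_{e_j}-u+AX_j\ \parallel\ X_j\qquad(1\le j\le m).
\end{equation}
By Proposition~\ref{prop:one}(a), $h=0$ implies $u=0$. So
$\td(p_v,q_v\,|\,F)$ is the dimension of the space of vectors $h$ that occur.
If this space were $\reals^d$, we could choose $u$ and $A$ as linear functions
of $h$. Proposition~\ref{prop:one}(b) would then make the ratios equal. This
proves the first claim, and also the second when $d=2$. If $d\ge3$ and $p_v$
is known over $F$, then $u=0$, and Proposition~\ref{prop:one}(c) gives $h=0$.
\end{proof}

Each edge $e=(v,y)$ proposes its own similarity between the world and the
explanation,
\[
\phi_e(\xi)=q_v+s_eO_v(\xi-p_v).
\]
We call $\phi_e$ the \emph{color} of $e$. It satisfies $\phi_e(p_v)=q_v$ and
$\phi_e(p_{x(e)})=q_y$. Let $C_\phi$ be the set of vertices that meet an edge
of color $\phi$. For $y\in C_\phi$ there is a unique object $y^\phi$ with
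$\phi(p_{y^\phi})=q_y$. The map $y\mapsto y^\phi$ is injective because the
points $q_y$ are distinct.

A vertex is \emph{interior} if all edges entering or leaving it have the same
color. Otherwise it is \emph{active}. Let $P$ be the set of active vertices.

\begin{prop}\label{prop:colors}
Suppose that $\mc H$ is $k$-braced, $k\ge1$, and that the explanation is not
correct. Then $P\ne\emptyset$, and $|C_\phi\cap P|\ge k$ whenever $C_\phi$
contains an interior vertex.
\end{prop}

\begin{proof}
Suppose first that for some color $\phi$, every vertex has an outgoing edge of
color $\phi$. Then $\phi$ maps every true pose to the proposed pose. For any
edge $e=(v,y)$, equation \eqref{eq:edge} gives
$p_y-p_v\parallel p_{x(e)}-p_v$, so $x(e)=y$. The explanation would be
correct. Hence no such color exists. In particular there are at least two
colors, and $P\ne\emptyset$ by connectedness.

Now let $C_\phi$ contain an interior vertex, and suppose that $Y=C_\phi\cap P$
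has fewer than $k$ elements. Every neighbor of a vertex of $C_\phi-Y$ lies in
$C_\phi$. Since $\mc H-Y$ is connected, all vertices outside $Y$ are interior
with color $\phi$. Each vertex of $Y$ has at least $k$ targets, so it has a
target outside $Y$. Thus every vertex has an outgoing edge of color $\phi$,
which was excluded above.
\end{proof}

The last proposition shows that a meeting of two colors also forces a
relation.

\begin{prop}\label{prop:meet}
Let $v$ have an outgoing edge whose color $\phi$ is known over $F$. Let $e$ be
an edge between $v$ and $w$ of color $\phi'\ne\phi$. Then
$\td(p_v,q_v\,|\,F)\le d-1$ in each of the following situations.
\begin{enumerate}
\item[(i)] The map $\phi'$ is known over $F$, and for $x=v^{\phi'}$ either
$x=v$ or $p_x$ is known over $F$.
\item[(ii)] We have $e=(v,w)$, and $q_w$ and $p_{x(e)}$ are known over $F$.
\item[(iii)] We have $e=(w,v)$, the quantities $p_w,q_w,O_w$ are known over
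$F$, and either $x(e)=v$ or $p_{x(e)}$ is known over $F$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $q_v=\phi(p_v)$, it suffices to find a nonzero polynomial with
coefficients algebraic over $F$ that vanishes at $p_v$.

(i) We have $\phi(p_v)=\phi'(p_x)$. If $x\ne v$, then $p_v$ is known over $F$.
If $x=v$, then $p_v$ is a zero of the nonzero affine map $\phi-\phi'$.

(ii) The linear part of $\phi$ is $sO_v$ with $s\ne s_e$. With $c=s_e/s\ne1$,
equation \eqref{eq:edge} becomes
\[
(1-c)\,\phi(p_v)=q_w-c\,\phi(p_{x(e)}).
\]
So $\phi(p_v)$ lies in the affine span of two points known over $F$. This span
is a proper subspace because $d\ge2$.

(iii) If $x(e)\ne v$, then $\phi(p_v)$ lies on the line through $q_w$ with the
known direction $O_w(p_{x(e)}-p_w)$. If $x(e)=v$, then $p_v$ is a zero of
\[
\xi\ \mapsto\ O_w^T(\phi(\xi)-q_w)\wedge(\xi-p_w).
\]
With $X=\xi-p_w$, this map has the form $(NX+b)\wedge X$. If it vanished
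identically, then $b=0$ and $N=cI$ for a scalar $c$. Evaluating at $p_v$ would
give $c=s_e$, so that $\phi=\phi_e=\phi'$. Hence the map is not identically
zero.
\end{proof}

The proof of the theorem reveals the active vertices in random order. A vertex
that comes early may bring extra free parameters. A vertex that comes late
brings a relation with constant probability. We show that on average the
relations outweigh the extra parameters, which contradicts the genericity of
the world.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the explanation is not correct, and put $\kappa=2d+1$. We prove
(A) first.

\emph{Step 1: Lists.} A \emph{list} is a set of pairs
$(y,x)\in P\times\mc V$ with distinct first entries and distinct second
entries. For a color $\phi$ such that $C_\phi$ contains an interior vertex,
let
\[
\mc L_\phi=\{(y,y^\phi):y\in C_\phi\cap P\}.
\]
Each $v\in P$ receives a list $\mc L_v$. If $v$ has an interior target, choose
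one, let $\phi$ be the color of the edge to it, and put $\mc L_v=\mc L_\phi$.
Otherwise put
\[
\mc L_v=\{(y,x(e)):e=(v,y)\in\mc E\}.
\]
All these lists have at least $k$ pairs, by Proposition~\ref{prop:colors} and
the bound on out-degrees.

Call $v$ \emph{mixed} if it has no interior target and its outgoing edges do
not all have the same ratio. If $v$ is not mixed, then it has an outgoing edge
whose color $\phi$ satisfies
\begin{equation}\label{eq:list}
\phi(p_x)=q_y\qquad\text{for all }(y,x)\in\mc L_v .
\end{equation}

\emph{Step 2: The count.} Give each $v\in P$ a time $t_v$, uniform in $[0,1]$,
and \emph{mark} it with probability $1/4$. All these choices are independent.
Let $F_0$ be the field generated by the $p_x$ such that $x\notin P$ or $x$ is
marked. Let $F_v$ be generated over $F_0$ by the $p_w$ and $q_w$ with $w\in P$
and $t_w<t_v$. Define the \emph{excess}
\[
\varepsilon_v=\td(p_v,q_v\,|\,F_v)-
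\begin{cases}0,&v\text{ marked},\\ d,&v\text{ unmarked}.\end{cases}
\]
Always $\varepsilon_v\le d$. Transcendence degrees add along a tower of
fields, and the positions of the unmarked active vertices are algebraically
independent over $F_0$. Therefore, almost surely,
\begin{equation}\label{eq:sum}
\sum_{v\in P}\varepsilon_v\ge0 .
\end{equation}
Since $P\ne\emptyset$, it is enough to prove $\mathbb E\,\varepsilon_v<0$ for
every $v\in P$. Fix such a vertex $v$.

\emph{Step 3: Available pairs.} An object $x\ne v$ is \emph{revealed} if
$x\notin P$, or $x$ is marked, or $t_x<t_v$. A pair $(y,x)$ with
$v\notin\{y,x\}$ is \emph{available} if $t_y<t_v$ and $x$ is revealed. Then
$q_y$ and $p_x$ are known over $F_v$. These events do not depend on the mark
of $v$. A given pair that avoids $v$ is available with probability at least
\begin{equation}\label{eq:single}
\int_0^1t\left(\tfrac14+\tfrac34t\right)dt=\tfrac38 .
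\end{equation}

Consider a list of $m$ pairs that avoid $v$. Let $M$ count those whose second
entry is marked or lies outside $P$. Given the marks, the number of these $M$
pairs with $t_y<t_v$ is uniform on $\{0,\dots,M\}$. Moreover, $M$
stochastically dominates a binomial variable $M'$ with parameters $m$ and
$1/4$, and $\mathbb E[1/(M'+1)]\le4/(m+1)$. Hence
\begin{equation}\label{eq:tail}
\mathbb P(\text{fewer than $j$ pairs are available})\le\frac{4j}{m+1}.
\end{equation}
Call a list \emph{ready} if at least $\kappa$ of its pairs are available. At
most two pairs of a list contain $v$. So each list from Step~1 fails to be
ready with probability at most
\[
\eta=\frac{4\kappa}{k-1}.
\]
An affine map is determined by its values at $d+1$ generic points. Thus, if
$\phi(p_x)=q_y$ for $\kappa$ available pairs of a list, then $\phi$ is known
over $F_v$.

In the next two steps we find an event $\mc G$, contained in the event that
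$\mc L_v$ is ready, such that
\begin{equation}\label{eq:gain}
\mathbb P(\mc G)\ge\tfrac38-2\eta,\qquad
\mathbb E[\varepsilon_v\,|\,\mc G]\le-\tfrac12 .
\end{equation}
We also show that $\varepsilon_v\le0$ when $\mc L_v$ is ready and $\mc G$
fails.

\emph{Step 4: The vertex $v$ is mixed.} The pairs of $\mc L_v$ correspond to
the edges leaving $v$, and they all avoid $v$. Let $\mc G$ be the event that
$\mc L_v$ is ready and two available pairs have different ratios.

Split $\mc L_v$ into the pairs of one occurring ratio and the rest. Both parts
are nonempty, and one has at least $k/2$ pairs. By \eqref{eq:tail}, that part
has no available pair with probability at most $8/k\le\eta$. By
\eqref{eq:single}, the other part has an available pair with probability at
least $3/8$. This gives the first bound in \eqref{eq:gain}.

On $\mc G$, Proposition~\ref{prop:mixed} gives $\varepsilon_v\le-1$ if $v$ is
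unmarked and $\varepsilon_v\le1$ if $v$ is marked. The mark is independent of
$\mc G$, so the conditional mean is at most $\frac14-\frac34=-\frac12$.

If $\mc L_v$ is ready and $\mc G$ fails, the available edges have a common
color $\phi$, which is then known over $F_v$. Since $q_v=\phi(p_v)$, we get
$\varepsilon_v\le0$.

\emph{Step 5: The vertex $v$ is not mixed.} Let $\phi$ be as in
\eqref{eq:list}. If $\mc L_v$ is ready, then $\phi$ is known over $F_v$, and
again $\varepsilon_v\le0$. Since $v$ is active, it meets an edge $e$ of a
color $\phi'\ne\phi$. Let $w$ be the other end of $e$. We define $\mc G$ as
the event that $\mc L_v$ is ready and the following holds.
\begin{enumerate}
\item[(i)] If $w$ is interior: the list $\mc L_{\phi'}$ is ready, and
$v^{\phi'}$ equals $v$ or is revealed.
\item[(ii)] If $w$ is active and $e=(v,w)$: the pair $(w,x(e))$ is available.
\item[(iii)] If $w$ is active and $e=(w,v)$: the list $\mc L_w$ is ready,
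$t_w<t_v$, and $x(e)$ equals $v$ or is revealed.
\end{enumerate}
Each case requires at most two lists to be ready. The remaining requirement
has probability at least $3/8$, by the computation in \eqref{eq:single}. This
gives the first bound in \eqref{eq:gain}.

In case (iii), $p_w$ and $q_w$ are known over $F_v$ on $\mc G$, and so is
$O_w$. Indeed, if $w$ is not mixed, the ready list $\mc L_w$ determines a
color whose linear part is a positive multiple of $O_w$. If $w$ is mixed, then
by \eqref{eq:edge} the matrix $O_w$ maps $d$ known, linearly independent unit
vectors to known unit vectors.

On $\mc G$, the corresponding case of Proposition~\ref{prop:meet} therefore
applies with $F=F_v$. It gives $\varepsilon_v\le-1$ if $v$ is unmarked. The
mark is independent of $\mc G$, so the conditional mean is at most $-3/4$.
This proves \eqref{eq:gain}.

\emph{Step 6: Conclusion.} In both cases,
\[
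\mathbb E\,\varepsilon_v\le d\eta-\tfrac12\left(\tfrac38-2\eta\right)
=\frac{4(d+1)(2d+1)}{k-1}-\frac3{16}.
\]
This is negative when $k-1>\frac{64}{3}(d+1)(2d+1)$, which holds under (A). We
have contradicted \eqref{eq:sum}.

For (B), repeat the argument with no vertex marked. Every pair that occurs now
has the form $(y,y)$. A pair that avoids $v$ is available with probability
$1/2$, and the right side of \eqref{eq:tail} improves to $j/(m+1)$. At most
one pair of a list contains $v$, so we may take $\eta=\kappa/k$. The bound
$8/k$ in Step~4 becomes $2/k\le\eta$. Thus
$\mathbb P(\mc G)\ge\frac12-2\eta$, and $\varepsilon_v\le-1$ on $\mc G$. Hence
$\mathbb E\,\varepsilon_v\le(d+2)\kappa/k-\frac12<0$.
\end{proof}

Case (B) gives a graph condition for both notions of rigidity in
Section~\ref{sec:review}.

\begin{cor}\label{cor:labeled}
If $k>2(d+2)(2d+1)$, then every $SE(d)$ framework with generic positions on a
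$k$-braced graph is globally rigid and infinitesimally rigid.
\end{cor}

\begin{proof}
Regard the framework as a world. Any framework with the same graph and
bearings is an explanation as in (B), so it is correct. This is global
rigidity. The rank of \eqref{eq:motion} does not depend on the attitudes and
is maximal at generic positions, so it is locally constant there. By the
constant rank theorem, the nearby frameworks with the same bearings form a
manifold whose tangent space is the space of infinitesimal motions. This
manifold lies in one orbit of the similarity group, so all these motions are
trivial.
\end{proof}

\section{Estimation of Identities and Relative Poses}\label{sec:est}

The estimator of \cite{ZFR} minimizes a bearing error over the poses, for a
given graph. With anonymous data one must also choose the graph and the
element of the scan assigned to each edge. Suppose this choice is restricted
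to graphs as in Theorem~\ref{thm:main}(A), and the true sensing graph contains
such a graph on some set of robots. Then the minimum error is zero and every
minimizer is correct.

That theorem needs $k=330$ in the plane. For small teams we use a different
certificate, which consists of rank computations at the estimate.

\begin{thm}\label{thm:rank}
Let $(\mc H,q,Q)$ be an explanation of the scans of a world with generic
positions, with all out-degrees at least $2d+1$. Suppose that it remains
infinitesimally rigid whenever one deletes at most one vertex and at most one
outgoing edge of each remaining vertex. Then it is correct.
\end{thm}

\begin{proof}
Fix $x\in\mc V$ and $u\in\reals^d$. Choose a derivation with $\partial p_x=u$
that annihilates all other true positions. Put $h_v=\partial q_v$ and
$A_v=(\partial O_v)O_v^T$. For every edge $e=(v,y)$, equation \eqref{eq:edge}
gives
\begin{multline}\label{eq:move}
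h_y-h_v-A_v(q_y-q_v)\\
-s_eO_v(\partial p_{x(e)}-\partial p_v)\ \parallel\ q_y-q_v .
\end{multline}
Delete $x$ if it lies in $\mc U$, and delete the edges with $x(e)=x$. Each
observer has at most one such edge. On what remains, \eqref{eq:move} reduces
to \eqref{eq:motion}, so the motion is trivial there. Subtracting a trivial
motion preserves \eqref{eq:move}. We may thus assume $h_v=0$ and $A_v=0$ for
all $v\ne x$.

If an edge $e=(v,y)$ had $x(e)=x\ne y$, then \eqref{eq:move} would give
$O_vu\parallel q_y-q_v$. This cannot hold for every $u$. So $x(e)$ is the
target of $e$ for all edges.

Now let $x\in\mc U$. On the edges leaving $x$, relation \eqref{eq:move} takes
the form \eqref{eq:local} with $h=O_x^Th_x$ and $A=O_x^TA_xO_x$. Making the
choices above for a basis of vectors $u$, we may assume that $h$ and $A$ are
linear in $u$. By Proposition~\ref{prop:one}(a), the map $u\mapsto h$ is
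injective and hence invertible. By Proposition~\ref{prop:one}(b), the edges
leaving $x$ have a common ratio $s$. Part (a) then gives $h=su$, that is,
$h_x=sO_xu$.

For an edge $e=(w,x)$, relation \eqref{eq:move} now shows that $sO_x-s_eO_w$
has rank at most one. The two matrices agree on a hyperplane, so $s=s_e$. A
rotation that fixes a hyperplane pointwise is the identity, so $O_x=O_w$.
Hence the colors of all edges at $x$ have the same linear part. They all send
$p_x$ to $q_x$, so they are equal. An infinitesimally rigid framework is
connected. Therefore all edges have one color, and this similarity maps every
true pose to the proposed one.
\end{proof}

For complete graphs the hypothesis of Theorem~\ref{thm:rank} holds
automatically.

\begin{thm}\label{thm:complete}
In a world with generic positions, every explanation whose graph is the
complete directed graph on $n$ robots is correct, provided that $n\ge6$ if
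$d=2$, and $n\ge3d-1$ if $d\ge3$.
\end{thm}

\begin{proof}
The out-degrees are $n-1\ge2d+1$. By \eqref{eq:edge}, any $d$ of the vectors
$q_y-q_v$ at a robot $v$ are linearly independent. In particular, no three
proposed positions are collinear. Make a deletion as in
Theorem~\ref{thm:rank}. There remain $m\ge n-1$ robots, and at most $m$ edges
are missing among them. Call a pair of remaining robots \emph{mutual} if both
its edges remain. We show that every infinitesimal motion is trivial.

\emph{The case $d\ge3$.} Any $j$ robots span at most $j$ non-mutual pairs. So
every subgraph of the graph of non-mutual pairs has a vertex of degree at most
two, and this graph is $3$-colorable. Since $m\ge3d-2$, there is a set $W$ of
$d$ pairwise mutual robots.

The motion preserves the angles of all triangles in $W$. Hence all distances
in $W$ change at the same relative rate. The points of $W$ are affinely
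independent, so after subtracting a trivial motion we have $h_v=0$ on $W$. A
skew-symmetric matrix that maps each of $d-1$ independent vectors to a
multiple of itself annihilates them, and is therefore zero. Thus $A_v=0$ on
$W$.

A robot $y\notin W$ with two observers in $W$ has $h_y=0$. It has at least
$d-1$ targets in $W$, so $A_y=0$ as well. At most one robot outside $W$ has
fewer than two observers in $W$, because $2(d-1)>d$. That robot has at least
$m-2\ge2d-1$ targets, all with zero velocity. By \eqref{eq:edge} and
Proposition~\ref{prop:one}(c), its motion is zero too.

\emph{The case $d=2$.} We first show that no four proposed positions are
concyclic. Identify the plane with $\mathbb C$. If $q_v,q_w,q_y,q_{y'}$ were
concyclic, their cross-ratio would be real. By \eqref{eq:edge}, so would be
\[
Z=\frac{(p_a-p_v)(p_{b'}-p_w)}{(p_{a'}-p_v)(p_b-p_w)},
\]
where $a\ne a'$ and $b\ne b'$ are the objects of the edges from $v$ and from
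$w$ to $y$ and $y'$. The numbers $p_x$ and $\bar p_x$ are algebraically
independent, so $Z=\bar Z$ forces $Z$ to be constant as a rational function.
Its linear factors must then cancel. This requires $a=w$ and $a'=w$, a
contradiction.

Since $m\ge5$, we have $2(m-2)>m$. So the robots cannot be split into two
parts of size at least two with no mutual pair between them. Hence the graph
of mutual pairs has a component $W$ that misses at most one robot. In the
plane, \eqref{eq:motion} gives $A_v=A_w$ for a mutual pair. After subtracting
a rotation we have $A_v=0$ on $W$, so the motion preserves the direction of
every remaining edge within $W$.

Each robot is non-adjacent to at most one other. Hence $W$ contains three
pairwise adjacent robots if $|W|\ge5$. The same holds if $|W|=4$, because then
$m=5$ and at least four of the missing edges meet the robot outside $W$. After
subtracting a translation and a dilation, these three robots have zero
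velocity. Every other robot of $W$ is adjacent to two of them, so it also has
zero velocity.

Finally, a robot $v\notin W$ has at least three targets in $W$. If
$(h_v,A_v)\ne0$, then \eqref{eq:motion} places them on a circle or a line
through $q_v$. Both possibilities were excluded.
\end{proof}

Thus six robots in the plane, or eight in space, that all see each other can
be identified and localized from one snapshot, among any number of generic
false detections. The graph certificates also tolerate small errors.

\begin{cor}\label{cor:noise}
Fix a world with generic positions and numbers $\Lambda\ge1$ and $\gamma>0$.
There is $\delta>0$ with the following property. Let $\mc H$ be a graph on a
set of robots as in Theorem~\ref{thm:main}(A) or Theorem~\ref{thm:complete}.
Assign distinct elements of each scan to the edges leaving its robot. Let
$(\mc H,q,Q)$ have all pairwise distances in $[1,\Lambda]$ and bearings within
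$\delta$ of the assigned ones. Then every assigned identity is right, and
$(q,Q)$ is within $\gamma$ of an image of the true poses under a similarity.
\end{cor}

\begin{proof}
Otherwise take counterexamples with $\delta\to0$. There are finitely many
graphs and assignments, so we may assume that these are fixed. After a
translation, the poses lie in a compact set on which the positions stay
distinct. A limit point is an explanation, so it is correct. This contradicts
the choice of the sequence.
\end{proof}

The number $\delta$ depends on the world, and the proof gives no estimate of
it. Faulty robots can also be allowed. Suppose that at most $f$ robots report
arbitrary scans, and that an explanation of the reported scans is
$(k+f)$-braced with $k$ as in Theorem~\ref{thm:main}(A). Deleting the faulty
robots leaves a $k$-braced explanation. So the explanation is correct on the
other robots and on the edges between them.

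\section{An Example with Passive Landmarks}\label{sec:ex}

The world may contain any number of objects that are not robots, but the
vertices of an explanation are robots. This restriction is needed. Suppose
that an explanation could add \emph{landmarks}, that is, extra vertices with
no outgoing edges.

\begin{prop}\label{prop:phantom}
For all $d\ge2$ and $k\ge2$ there is a world with generic positions and an
explanation with landmarks that has the following properties. Its underlying
graph is $k$-connected, every robot has out-degree $k$, and no similarity maps
the true poses of the robots to the proposed ones.
\end{prop}

\begin{proof}
Take objects at $a_1,\dots,a_{2k-1}$, and one robot at $p_I$ for each subset
$I\subset\{1,\dots,2k-1\}$ of size $k-1$. Let all these points be generic, and
let every robot detect all the $a_i$. The explanation keeps the true attitudes
and has one landmark for each subset $J$ of size $k$. Put
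\[
q_I=p_I+\sum_{i\in I}a_i,\qquad q_J=\sum_{i\in J}a_i ,
\]
and join $I$ to $J=I\cup\{i\}$ for each $i\notin I$. These points are
distinct, and $q_J-q_I=a_i-p_I$. So the bearings at $I$ are distinct elements
of its scan.

The underlying graph is connected, $k$-regular and edge-transitive. The
connectivity of a connected edge-transitive graph equals its minimum degree
\cite{Wat}, so this graph is $k$-connected. A similarity that preserves the
attitudes preserves directions. But for $I\ne I'$ the vector $q_I-q_{I'}$ is
not parallel to $p_I-p_{I'}$, by genericity.
\end{proof}

Forming sums of the points of a pattern is a familiar way to obtain sets with
many copies of that pattern \cite{EE}. Here it produces a highly redundant
explanation that fits its assigned bearings exactly and is wrong. The count
\eqref{eq:sum} excludes this for robots because each vertex has a true
position of its own. An invented landmark has none.

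\section{Conclusion}\label{sec:con}

For generic true positions and exact measurements, a single snapshot of
anonymous bearings can certify both the identities and the unscaled poses of a
team, in any dimension. It suffices that the graph of the explanation has
connectivity and out-degrees at least $22(d+1)(2d+1)$, or that it is complete
on at least six robots in the plane or eight in space. No assumption on the
true sensing graph is needed.

These conditions are sufficient, and we have not characterized the graphs that
certify correctness. We do not claim that the constants are optimal. A robot
with fewer than $d-1$ targets can rotate freely, so the best threshold in
Theorem~\ref{thm:main} grows at least linearly in $d$, while our bound is
quadratic. The results also do not provide an efficient search for an
explanation or a quantitative bound on the admissible noise.

\end{document}
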